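# Recovery from Large Disturbances in Real-Time NMPC of Uniformly Controllable Systems: A Damped Iteration Scheme and a Matching Worst-Case Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A real-time scheme for nonlinear model predictive control (NMPC) performs a fixed number $\ell$ of optimizer iterations per sampling period. After a large disturbance, the optimizer has to catch up with a system that is running away from it. We determine, up to an absolute factor, the size of the disturbance at which this race is lost in the worst case.

We consider discrete time systems with quadratic cost and zero terminal constraint. The system has Lipschitz constant $a\ge1$ in the state and curvature bound $\omega$, and all its linearizations are uniformly controllable with constant $\beta$. The critical size is
$$d_*=\frac{\ell\,a}{(a-1)\,\beta^2\omega}.$$
First, a damped and regularized real-time iteration with shift, started from the zero guess, steers every state of size at most $d_*/4$ to the origin. For $a=1$ it is globally stable with one quadratic program per period. Neither uniqueness nor second order regularity of optimal solutions is needed, and convex input constraints are covered on level sets where a constraint qualification holds.

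Second, let $a>1$ and let the horizon be at least $4a/(a-1)$. Then every deterministic scheme that accesses the model through $\ell$ rounds of $W$ local evaluations per period diverges from a state of size $Cd_*$ on some smooth system of the same class. Here $C$ is an absolute constant. The system has one state and $O(1+\log W)$ inputs, and ideal NMPC stabilizes it globally.

## 1 Introduction

The real-time iteration scheme replaces the solution of an optimal control problem at each sampling instant by a single Newton type iteration. Diehl, Findeisen, Allgöwer, Bock and Schlöder [DFA+05] proved its nominal stability under two main conditions: the first guess lies where the iteration contracts, and the multiplier of the terminal constraint is small. They also report that the scheme recovers from rather large disturbances in practice, and they stress that their proof is not a design rule.

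This leaves a basic question open. How large a disturbance can be handled with a given number of iterations per period, and could a different algorithm handle a much larger one? Local convergence theory does not answer it. Far from a solution, Newton steps must be shortened, and while the optimizer takes short steps an unstable system amplifies the error that remains.

We answer the question, in the worst case and up to an absolute factor, for systems with uniformly controllable linearizations. A suitably damped iteration removes a fixed *amount* of infeasibility, of order $1/(\beta^2\omega)$. One step of the system multiplies what is left by at most $a$. The two effects balance at the size $d_*$ given above.

Theorem 4.3 shows that a real-time iteration with two explicit safeguards wins the race below $d_*/4$. Theorem 5.2 shows that above $Cd_*$ every deterministic scheme based on local model evaluations loses it on some system of the class, provided the horizon and the number of inputs are large enough. This remains true with unlimited memory, unlimited arithmetic and derivatives of all orders. For a sampling time $h$ and growth rate $\lambda$, so that $a=e^{\lambda h}$ with $\lambda h$ small, the result reads
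$$d_*\approx\frac{\text{iterations per unit time}}{\lambda\,\beta^2\omega}.$$

### 1.1 Discrete Time NMPC with Input Constraints

We consider the system
$$x_{k+1}=f(x_k,u_k),\qquad x_k\in\mathbb R^{n_x},\quad u_k\in U,\tag{1}$$
where $U\subset\mathbb R^{n_u}$ is closed and convex, $0\in U$, $f$ is continuously differentiable and $f(0,0)=0$. The stage cost is $L(x,u)=x^TQx+u^TRu$ with $Q$ and $R$ positive definite. States are measured in an arbitrary fixed norm $|\cdot|$.

**Assumption 1** There are $a\ge1$ and $\omega>0$ such that, for all arguments in $\mathbb R^{n_x}\times U$,
$$|f(x,u)-f(x',u)|\le a|x-x'|,\qquad |f(v+\Delta v)-f(v)-f'(v)\Delta v|\le\frac\omega2L(\Delta v).$$

A *plan* is a vector $z=(z_0,\dots,z_N)$ of predicted states and inputs $z_i=(s_i,q_i)$. It is *admissible*, written $z\in\mathcal Z$, if all $q_i\in U$. Plans carry the Euclidean norm $\|z\|^2=\sum_iL(z_i)$ and the associated inner product. With $s_{N+1}:=0$, the *defects* of a plan at the state $x$ are
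$$c_0=x-s_0,\qquad c_{i+1}=f(s_i,q_i)-s_{i+1},\quad i=0,\dots,N.$$
We write $c(x,z)=(c_0,\dots,c_{N+1})$ and $\|c\|_1=\sum_i|c_i|$.

**Definition 1.1 ($P(x)$)** Minimize $\|z\|^2$ subject to $z\in\mathcal Z$ and $c(x,z)=0$. The optimal value is $V(x)$.

Ideal NMPC applies the first input of a solution of $P(x_k)$.

### 1.2 Infeasible Plans and Uniform Controllability

Let $C(z)=\partial c/\partial z$, which does not depend on $x$. Our second assumption says that defects can be repaired in the linearized model at proportional cost.

**Assumption 2** There are $\beta>0$ and $\rho\in(0,\infty]$ with the following property. Whenever $z\in\mathcal Z$ and
$$\Phi(x,z):=\|z\|+2\beta\|c(x,z)\|_1\le\rho,$$
there is a $\Delta$ with $z+\Delta\in\mathcal Z$, $\;c(x,z)+C(z)\Delta=0$ and $\|\Delta\|\le\beta\|c(x,z)\|_1$.

Without input constraints this follows from uniform controllability in the usual sense, with a constant independent of $N$. The constrained case is taken up in Corollary 4.4.

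**Lemma 1.1 (Controllability on Windows)** Let $U=\mathbb R^{n_u}$ and $N+1\ge2n$. Suppose that for all points $v_0,\dots,v_{n-1}$ and all $\xi$, the linear system $\xi_{j+1}=f'(v_j)(\xi_j,\eta_j)$ can be steered in $n$ steps from $\xi$ to $0$, and from $0$ to $\xi$, each with $\sum_{j<n}L(\xi_j,\eta_j)\le\beta^2|\xi|^2$. Then Assumption 2 holds with $\rho=\infty$.

**Proof:** By superposition and the triangle inequality it suffices to repair a single defect $c_i$. If $i\le n$, start from $\Delta s_i=c_i$ and steer to $0$ on the stages $i,\dots,i+n-1$. If $i>n$, steer from $0$ to $-c_i$ on the stages $i-n,\dots,i-1$. ∎

### 1.3 Real-Time Schemes with a Limited Budget

General purpose optimizers use the model only by evaluating it. The following definition counts these evaluations and treats all other work as free.

**Definition 1.2 ($(\ell,W)$-Scheme)** In one *round*, a controller names at most $W$ points and receives the germ of $f$ at each of them, in particular the value and all derivatives. An *$(\ell,W)$-scheme* is a deterministic controller that performs at most $\ell$ rounds between measuring $x_k$ and applying $u_k$. Its decisions may depend in any way on $a,\beta,\omega,N,L,U$, the norm $|\cdot|$, and all measurements and answers received so far.

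An SQP iteration for $P(x)$ takes one round with $W=N+1$. Throughout we put
$$d_*:=\frac{\ell\,a}{(a-1)\beta^2\omega},\qquad d_*:=\infty\ \text{ if }a=1.\tag{2}$$

### 1.4 Organisation of the Paper

Section 2 describes the damped scheme and relates it to earlier work. Section 3 estimates the effect of one iteration and of one shift. Section 4 combines these estimates into the stability theorem. Section 5 proves the limit for all schemes and states the two-sided result, and Section 6 concludes. The Appendix constructs the function on which the limit rests.

## 2 Damped Real-Time Iteration Scheme

### 2.1 Damped Gauss-Newton Iterations

One iteration at $(x,z)$ computes
$$\theta=\min\Big\{1,\frac1{8\beta\omega\|z\|}\Big\},\tag{3a}$$
$$\Delta z=\arg\min_\Delta\Big\{\langle z,\Delta\rangle+\frac1{2\theta}\|\Delta\|^2\;:\;c(x,z)+C(z)\Delta=0,\ z+\Delta\in\mathcal Z\Big\},\tag{3b}$$
$$z'=z+t\,\Delta z,\qquad t=\min\Big\{1,\frac1{\beta\omega\|\Delta z\|}\Big\},\tag{3c}$$
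with $1/0=\infty$. We call the step *full* if $t=1$ and *damped* otherwise.

For polyhedral $U$, (3b) is the usual Gauss-Newton quadratic program with its Hessian multiplied by $1/\theta$, a regularization of Levenberg-Marquardt type. The only tuning parameter is the product $\beta\omega$, and there is no line search.

### 2.2 Real-Time Algorithm with Shift

For $\ell=1$ the scheme proceeds as follows.

1. **Preparation:** Linearize $f$ along $z^k$ and compute $\theta$. This does not require $x_k$.
2. **Feedback response:** When $x_k$ is known, compute $z'$ from (3) and apply $u_k=q_0'$.
3. **Transition:** Set $z^{k+1}=Sz':=(z_1',\dots,z_N',0)$.

For $\ell>1$, the iteration (3) is carried out $\ell$ times at the state $x_k$ before the input is applied.

**Remark:** If $U=\mathbb R^{n_u}$, then $\Delta z$ is affine and $\|\Delta z\|^2$ is quadratic in $x_k$. Both can be prepared, so for $\ell=1$ the feedback remains practically instantaneous.

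### 2.3 Connection to Existing Approaches

The division into preparation and feedback, the shift, and the observation that the shift merely moves residuals along the horizon are taken from [DFA+05]. Stability with inequality constraints was later proved for sufficiently many iterations [LNK20] and for sufficiently short sampling times [ZTD21], see also [DCN26]. Na and Anitescu [NA20] treat one Newton step per horizon shift for long horizons. In [DFA+05, LNK20, ZTD21, NA20] the first guess must lie in a region where the iteration contracts towards an optimal solution. The region obtained here is not tied to an optimal solution and grows with the iteration rate.

Suboptimal MPC [SMR99] needs no optimality either, but it works with feasible plans. For linear systems, an iteration scheme based on relaxed barrier functions is given in [FE17].

Off line, the fact that a damped Newton step reduces the residual of an underdetermined system by a fixed amount is shown by Polyak and Tremba [PT17]; see [Deu04] for related damping rules. The function $\Phi$ is a variant of the exact penalty merit function of SQP [Han77]. Section 5 is in the spirit of data rate theorems [NE04] and of the limits of feedback found by Xie and Guo [XG00], with model evaluations as the scarce resource.

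## 3 Effect of One Iteration and of One Shift

Multiplying $\|\cdot\|$ by $\beta\omega$ and $|\cdot|$ by $\beta^2\omega$ turns both constants into $1$. It leaves the scheme unchanged and multiplies $\Phi$ by $\beta\omega$. In this section and in the proofs of Theorems 4.1 and 4.2 we therefore assume $\beta=\omega=1$. We write
$$\zeta=\|z\|,\qquad r=\|c(x,z)\|_1,\qquad\Phi=\zeta+2r,$$
and use primes for the values after an iteration.

### 3.1 One Iteration

Let $F$ be the set of $y\in\mathcal Z$ with $c(x,z)+C(z)(y-z)=0$. It is closed and convex, and it is nonempty if $\Phi\le\rho$. Completing the square in (3b) shows that $y:=z+\Delta z$ is the projection of $(1-\theta)z$ onto $F$. Let $v$ be the projection of $z$ onto $F$, and put $m=\|y-v\|$. Thus $m$ measures the part of the step that serves to reduce the cost.

**Lemma 3.1 (Damped and Full Steps)** Let Assumptions 1 and 2 hold, $z\in\mathcal Z$ and $\Phi\le\rho$. Then $z'\in\mathcal Z$ and
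$$m\le\tfrac18,\qquad\|\Delta z\|\le r+m,\qquad\|y\|^2\le(\zeta+r)^2-m^2/\theta.\tag{4}$$

a) A damped step gives $r'\le r-\frac38$ and $\zeta'\le\zeta+1$.

b) A full step gives $s_0'=x$, $\;r'\le\frac12\|\Delta z\|^2\le\frac12$ and $\zeta'\le\zeta+r$.

**Proof:** Admissibility follows from convexity. Assumption 2 gives $\|v-z\|\le r$. Projections are nonexpansive, so $m\le\theta\zeta\le\frac18$. This proves the first two inequalities in (4).

The two projections satisfy
$$\langle(1-\theta)z-y,\,v-y\rangle\le0,\qquad\langle z-v,\,y-v\rangle\le0.$$
Adding $1-\theta$ times the second inequality to the first gives $m^2\le\theta\langle v,v-y\rangle$. Hence
$$\|y\|^2=\|v\|^2-2\langle v,v-y\rangle+m^2\le\|v\|^2-m^2/\theta,$$
and $\|v\|\le\zeta+r$ completes (4).

Summing the Taylor remainders of Assumption 1 over the stages yields
$$r'\le(1-t)r+\tfrac12t^2\|\Delta z\|^2.$$
For $t=1$ this gives b), because $c_0$ is affine and $z'=y$. For a damped step we have $t\|\Delta z\|=1$, so $tr\ge t(\|\Delta z\|-\frac18)\ge\frac78$. This gives a). ∎

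**Lemma 3.2 (Decrease of the Merit Function)** If in addition $r\le\frac12$ and $\Phi>0$, then the step is full and
$$\Phi'\le\Phi-\frac r5-\frac{m^2}{5\Phi}.\tag{5}$$

**Proof:** By (4), $\|\Delta z\|\le\frac58$, so the step is full. With $p=2\theta(\zeta+r)$, Lemma 3.1 gives
$$\zeta'\le\zeta+r-\frac{m^2}p,\qquad2r'\le(r+m)^2\le\frac34r+m^2.$$
We have $p\le\frac14+2r$ and $p\le2\Phi$. Since $1/p\ge2-p$,
$$\frac1p\ge\frac47(2-p)+\frac3{7p}\ge1-\frac87r+\frac3{14\Phi}.$$
Therefore $\Phi'\le\Phi-\frac14r+\frac87rm^2-\frac{3m^2}{14\Phi}$, and (5) follows from $m^2\le\frac1{64}$. ∎

If $\Phi=0$, then $x=0$ and $z=0$, and the scheme stays there.

### 3.2 One Shift

**Lemma 3.3 (Transport of Defects)** Let Assumption 1 hold, $z\in\mathcal Z$, $x^+=f(x,q_0)$ and $z^+=Sz$. Then
$$r^+\le r+(a-1)|x-s_0|\le ar,\qquad(\zeta^+)^2=\zeta^2-L(z_0).$$
If $s_0=x$, then $r^+\le r$ and $(\Phi^+)^2\le\Phi^2-L(x,q_0)$.

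**Proof:** The new defects are
$$c_0^+=c_1+f(x,q_0)-f(s_0,q_0),\qquad c_i^+=c_{i+1}\ \ (1\le i\le N),\qquad c_{N+1}^+=f(0,0)=0.$$
This gives the bound on $r^+$. The formula for $\zeta^+$ is immediate, and the last claim follows by expanding $(\zeta^++2r^+)^2$. ∎

**Remark:** The terminal multiplier, which has to be small in [DFA+05], does not appear. It disturbs only the stationarity conditions, and $\Phi$ does not measure them.

## 4 Nominal Stability of the Damped Scheme

The proof has two phases, which start in the following sets.

**Definition 4.1 ($\Xi_1$ and $\Xi_2$)**
$$\Xi_1=\big\{(x,z):z\in\mathcal Z,\ \|c(x,z)\|_1\le d_*/4,\ \|z\|+8\beta\|c(x,z)\|_1\le\rho\big\},$$
$$\Xi_2=\big\{(x,z):z\in\mathcal Z,\ \|c(x,z)\|_1\le1/(2\beta^2\omega),\ \Phi(x,z)\le\rho\big\}.$$

### 4.1 Phase 1: The Optimizer Catches Up

**Theorem 4.1 (Finitely Many Damped Steps)** Let Assumptions 1 and 2 hold and $(x_0,z^0)\in\Xi_1$. After at most $8\beta^2\omega\|c(x_0,z^0)\|_1$ iterations, all of them well-defined, an iteration starts in $\Xi_2$.

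**Proof:** Number the iterations consecutively across sampling periods. Let $\zeta_j,r_j$ be the values at the start of iteration $j\ge0$. We claim that, as long as all previous steps were damped,
$$\zeta_j\le\zeta_0+j,\qquad r_j\le r_0-j/8.\tag{6}$$
This implies $\zeta_j+8r_j\le\rho$, so that iteration $j$ is well-defined.

The first inequality follows inductively from Lemmas 3.1a and 3.3, and so does the second within a period. Now consider a complete period of $\ell$ damped steps that starts with $r\le r_0$. The definition of $\Xi_1$ gives $(a-1)r\le a\ell/4$. After the shift, the defect is therefore at most
$$a\Big(r-\frac{3\ell}8\Big)\le r+\frac{a\ell}4-\frac{3a\ell}8\le r-\frac\ell8.$$
This proves (6).

Since $r_j\ge0$, there is a first full step, and its index satisfies $j\le8(r_0-r_j)$. If $r_j\le\frac12$, this iteration starts in $\Xi_2$. Otherwise $j+1\le8r_0$, and Lemma 3.1b gives $r'\le\frac12$ and
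$$\Phi'\le\zeta_j+r_j+1\le\zeta_j+8r_j\le\rho.$$
As $s_0'=x$, a subsequent shift increases neither quantity. So iteration $j+1$ starts in $\Xi_2$. ∎

### 4.2 Phase 2: Full Steps and Exponential Convergence

We write $\Phi_k=\Phi(x_k,z^k)$.

**Theorem 4.2 (Cost Bound and Convergence Rate)** Let Assumptions 1 and 2 hold. If an iteration starts in $\Xi_2$, then so do all later ones, and all these steps are full. If $(x_k,z^k)\in\Xi_2$, then $\Phi$ does not increase from time $k$ on, and
$$\sum_{j\ge k}L(x_j,u_j)\le\Phi_k^2,\qquad\Phi_{k+N+1}\le\Big(1-\frac1{400\,\ell(N+1)}\Big)\Phi_k.\tag{7}$$

**Proof:** Invariance and monotonicity follow from Lemmas 3.1b, 3.2 and 3.3. These lemmas also give $\Phi_{j+1}^2\le\Phi_j^2-L(x_j,u_j)$, which proves the cost bound.

For the rate, consider the $n=\ell(N+1)$ iterations at the times $k,\dots,k+N$, and put $\Lambda=\Phi_k-\Phi_{k+N+1}$. Summing (5) over these iterations, and the cost inequality over these times, gives
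$$\sum r\le5\Lambda,\qquad\sum m^2\le5\Phi_k\Lambda,\qquad\sum_{j=k}^{k+N}L(x_j,u_j)\le2\Phi_k\Lambda.$$
Stage $i$ of $z^k$ is changed only by the steps $\Delta z$ until it is realized as $(x_{k+i},u_{k+i})$. Thus $z^k$ differs from the realized trajectory by a sum of $n$ shifted and truncated steps, each of norm at most $r+m$. Consequently
$$\|z^k\|\le\sqrt{2\Phi_k\Lambda}+5\Lambda+\sqrt{5n\Phi_k\Lambda}.$$
We add $2\|c(x_k,z^k)\|_1\le10\Lambda$ and use $\Lambda\le\Phi_k$. This gives $\Phi_k\le20\sqrt{n\Phi_k\Lambda}$, that is, $\Lambda\ge\Phi_k/(400n)$. ∎

**Theorem 4.3 (Nominal Stability)** Let Assumptions 1 and 2 hold. For every $\ell\ge1$, the origin is a locally exponentially stable equilibrium of the combined system-optimizer dynamics, and its region of attraction contains $\Xi_1\cup\Xi_2$. Along these trajectories $u_k\in U$, and after finitely many periods $\theta=t=1$, so that the scheme coincides with the ordinary Gauss-Newton real-time iteration.

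In particular, if $\rho=\infty$, the scheme converges from $z^0=0$ and every $|x_0|\le d_*/4$. If moreover $a=1$, it converges from every state and every admissible plan.

**Proof:** Near the origin, $\Phi$ is bounded above and below by positive multiples of $|x|+\|z\|$, and all admissible pairs lie in $\Xi_2$. The claims now follow from Theorems 4.1 and 4.2 and from $c(x_0,0)=(x_0,0,\dots,0)$. ∎

### 4.3 Arbitrary Horizons and Fast Sampling

If $\rho<\infty$, the proofs use Assumption 1 only at points $(s+e,q)$ with $L(s,q)\le\rho^2$ and $|e|\le\rho/(2\beta)$. This yields a result without global hypotheses, for any fixed horizon and sampling time.

**Corollary 4.4 (Stability on a Whole Level Set)** Let $f$ be twice continuously differentiable and $\alpha>0$. Let $\mathcal F$ be the set of plans with $\|z\|^2\le\alpha$ that are feasible for $P(s_0)$. Suppose that Robinson's constraint qualification [Rob76],
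$$0\in\operatorname{int}C(z)(\mathcal Z-z),$$
holds at every $z\in\mathcal F$. If the parameter $\beta\omega$ in (3) is large enough, then the scheme with $\ell=1$ converges exponentially from every $z^0\in\mathcal F$ with $x_0=s_0^0$. The closed-loop cost is at most $\|z^0\|^2$, hence at most $V(x_0)$ if $z^0$ is optimal.

**Proof:** At each $z\in\mathcal F$ there are finitely many $y_j\in\mathcal Z$ such that $0$ is interior to the convex hull of the vectors $C(z)(y_j-z)$. This persists for nearby $z$. As $\mathcal F$ is compact, there are $\varepsilon,M>0$ with the following property: for each admissible $z$ within distance $\varepsilon$ of $\mathcal F$, every vector of norm at most $\varepsilon$ equals $C(z)(y-z)$ for some $y\in\mathcal Z$ with $\|y-z\|\le M$. By convexity, a defect with $\|c\|_1\le\varepsilon$ can then be repaired with $\|\Delta\|\le(M/\varepsilon)\|c\|_1$.

Put $\rho=\sqrt\alpha$. By compactness we can take $\beta\ge M/\varepsilon$ so large that $\Phi\le\rho$ forces $\|c\|_1\le\varepsilon$ and $\operatorname{dist}(z,\mathcal F)\le\varepsilon$. Then Assumption 2 holds. Assumption 1 holds on the bounded set where it is used, for some $a$ and all large $\omega$. Since $(x_0,z^0)\in\Xi_2$, Theorem 4.2 applies. ∎

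Unlike [DFA+05], the corollary needs no small terminal multiplier and no uniqueness of solutions. In exchange it uses the regularization (3a), and it asks for the constraint qualification at all feasible plans of the level set.

**Remark:** To see how the constants scale with the sampling time $h\le\frac12$, take the pendulum $f(x,u)=x+h(x_2,\sin x_1+u)$ with $L=h(x_1^2+x_2^2+u^2)$ and the maximum norm. Then $a=1+h$ and $\omega=1$. A bounded feedback turns each linearization into the discretized double integrator. So Lemma 1.1 applies with $n=\lceil1/h\rceil$ and a $\beta$ independent of $h$ and of $N\ge2n$. With one iteration per period, the guaranteed radius exceeds $1/(4\beta^2h)$.

**Remark:** Damping cannot be omitted. Let $f(x,u)=x+g(u)$ be smooth with $g(0)=0$, $g'\ge1=g'(0)$ and $g(u)=3u$ for $|u|\ge1$, and let $N=0$, $\ell=1$. The assumptions hold with $a=1$ and $\rho=\infty$, so the damped scheme is globally stable. Full steps give $u_k=-x_k$, and thus $x_{k+1}=-2x_k$ for $|x_k|\ge1$.

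## 5 A Limit for All Real-Time Schemes

### 5.1 A Function That Resists Descent

We need an input nonlinearity that is regular everywhere, but whose strongly negative values are hard to find. From here on $|\cdot|$ is the Euclidean norm.

**Theorem 5.1 (Resisting Function)** There is an absolute constant $C_0$ with the following property. Let $W\ge1$ and $n_u=85+3\lceil\log_2W\rceil$. Consider any deterministic procedure that in each round $n=1,2,\dots$ names at most $W$ points of $\mathbb R^{n_u}$ and receives the germs of a function at these points. Then there is a $G\in C^\infty(\mathbb R^{n_u})$ with
$$G(0)=0,\qquad|\nabla G|\ge1,\qquad\|\nabla^2G\|\le1\quad\text{on }\mathbb R^{n_u},$$
such that, when the procedure is run on $G$, every point named in round $n$ satisfies $G\ge-C_0n$, for all $n$.

The theorem is proved in the Appendix. The method of a resisting oracle is due to Nemirovski and Yudin [NY83], and hiding a descent path in a sloping background goes back to Vavasis [Vav93].

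The closest results are the $\varepsilon^{-2}$ lower bounds for finding $\varepsilon$-stationary points. They were proved in high dimension in [CDHS20] and recently in fixed dimension [OP27, GD26], and we claim no novelty for that phenomenon. The control problem requires a different statement: a single function that has no nearly stationary point at all and resists parallel queries for all time. We therefore give a self-contained proof.

### 5.2 Loss of Stability beyond the Critical Radius

**Theorem 5.2 (Divergence of Every Scheme)** There is an absolute constant $C$ with the following property. Let $a>1$, $\beta,\omega>0$, $\ell,W\ge1$ and $N\ge4a/(a-1)$. Let $n_x=1$, $n_u=85+3\lceil\log_2W\rceil$ and $U=\mathbb R^{n_u}$. Consider any $(\ell,W)$-scheme, allow it $K\ge0$ additional rounds before time $0$, and let
$$x_0\ge C\Big(d_*+\frac K{\beta^2\omega}\Big).$$
Then there are a quadratic cost and a smooth system that satisfy Assumptions 1 and 2 with the constants $a,\beta,\omega$ and $\rho=\infty$, such that $x_k\to\infty$ exponentially under the scheme. Ideal NMPC stabilizes this system globally and exponentially.

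**Proof:** Put $\bar a=\min\{a,2\}$, $\delta=\bar a-1$ and $b=\sqrt{10\delta}/\beta$. For a function $G$ as in Theorem 5.1, define
$$f(x,u)=\bar ax+\frac{b^2}\omega G\Big(\frac{\omega u}b\Big),\qquad L(x,u)=\frac{\delta^2}{b^2}x^2+|u|^2.$$

*Step 1: The system belongs to the class.* Assumption 1 follows from $\|\nabla^2G\|\le1$. For Assumption 2 let $n=\lceil1/\delta\rceil\le2/\delta$, so that $2n\le N$. Both ramps $\xi_j=(1-j/n)\xi$ and $\xi_j=(j/n)\xi$ satisfy $|\xi_{j+1}-\bar a\xi_j|\le2\delta|\xi|$. Since $|\partial f/\partial u|\ge b$, every linearization can follow them with inputs of norm at most $2\delta|\xi|/b$. The cost is at most $5n\delta^2\xi^2/b^2\le\beta^2\xi^2$, and Lemma 1.1 applies.

*Step 2: Ideal NMPC is stable.* Following the normalized gradient flow from $u=0$ in either direction shows that $f(0,\cdot)$ takes each value $v$ at some $|u|\le|v|/b$. So the nonlinear system can follow the first ramp as well, and
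$$(\delta/b)^2x^2\le V(x)\le\beta^2x^2.$$
The minimum in $P(x)$ is attained by coercivity. Shifting an optimal plan gives $V(x^+)\le V(x)-(\delta/b)^2x^2$, which proves global exponential stability.

*Step 3: The scheme diverges.* Regard each applied input as one more round, with the single point $\omega u_k/b$. All information that the scheme receives, including the measurements, can then be computed from germs of $G$. The scheme thus defines a procedure as in Theorem 5.1, and we take the corresponding $G$.

The input $u_k$ is named in round $K+(\ell+1)(k+1)$ at the latest. Therefore
$$x_{k+1}\ge\bar ax_k-\frac{C_0b^2}\omega\big(K+2\ell(k+1)\big).$$
Using $\sum_{j\ge0}\bar a^{-j-1}=1/\delta$ and $\sum_{j\ge0}(j+1)\bar a^{-j-1}=\bar a/\delta^2$, we obtain for all $k$
$$\bar a^{-k}x_k\ge x_0-\frac{10C_0}{\beta^2\omega}\Big(K+\frac{2\ell\bar a}\delta\Big).$$
Since $\bar a/\delta\le2a/(a-1)$, the right side is positive for $C=41C_0$. ∎

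We can now state the main result in two-sided form.

**Theorem 5.3 (Largest Recoverable Disturbance)** Let $a>1$, $N\ge4a/(a-1)$ and $W\ge N+1$. Consider all problems with $U=\mathbb R^{n_u}$ and $n_u=85+3\lceil\log_2W\rceil$ that satisfy Assumptions 1 and 2 with the constants $a,\beta,\omega$ and $\rho=\infty$. Let $d_{\max}$ be the supremum of the radii $d$ for which some $(\ell,W)$-scheme achieves $x_k\to0$ for all these problems and all $|x_0|\le d$. Then
$$\frac14\,\frac{\ell a}{(a-1)\beta^2\omega}\;\le\;d_{\max}\;\le\;C\,\frac{\ell a}{(a-1)\beta^2\omega},$$
and the damped real-time iteration achieves the radius on the left.

**Proof:** Combine Theorem 4.3 with Theorem 5.2 for $K=0$. ∎

### 5.3 Discussion

For systems that satisfy the assumptions globally, there is a sharp dividing line. If $a=1$, one iteration per period gives global stability. If $a>1$, no finite budget $(\ell,W)$ gives global stability on the whole class of Theorem 5.2, even after a fixed finite number of off-line rounds. In the worst case, higher derivatives, quasi-Newton memory and prediction of future states can improve on the scheme (3) by an absolute factor only.

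The results have the following restrictions.

- The limit concerns deterministic schemes that use the model through local evaluations. A design that exploits a formula for $f$ is not bound by it.
- The hard system is artificial, and no bound on $\partial f/\partial u$ is imposed. The constant $C$ from our proof is extremely large, so the theorem identifies the order of $d_{\max}$ but not its numerical value.
- For an individual system the radius $d_*/4$ may be conservative, because $a$ is a Lipschitz bound and not a Lyapunov exponent.
- State constraints and non-quadratic costs are not treated.

## 6 Summary and Conclusions

Two explicit safeguards, a Hessian scaling and a step length, give the real-time iteration a region of attraction that is described by three system constants. The proof tracks the cost and the defects of the current plan and never refers to an optimal solution. For uniformly controllable systems, the guaranteed radius is proportional to the number of iterations per period and to $a/(a-1)$. Under the conditions of Theorem 5.3, no deterministic scheme with the same evaluation budget achieves a better order.

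## References

[CDHS20] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 184, 2020.

[DCN26] S. Di Gregorio, G. Carnevale, and G. Notarstefano. Suboptimal and reduced-order MPC via timescale separation. arXiv:2606.24641, 2026.

[Deu04] P. Deuflhard. *Newton Methods for Nonlinear Problems*. Springer, 2004.

[DFA+05] M. Diehl, R. Findeisen, F. Allgöwer, H. G. Bock, and J. P. Schlöder. Nominal stability of real-time iteration scheme for nonlinear model predictive control. *IEE Proc. Control Theory Appl.*, 152(3), 2005.

[FE17] C. Feller and C. Ebenbauer. A stabilizing iteration scheme for model predictive control based on relaxed barrier functions. *Automatica*, 80, 2017.

[GD26] *Gradient descent is optimal for nonconvex optimization when $d\ge7$*. arXiv:2612.39689, 2026.

[Han77] S.-P. Han. A globally convergent method for nonlinear programming. *J. Optim. Theory Appl.*, 22, 1977.

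[LNK20] D. Liao-McPherson, M. M. Nicotra, and I. Kolmanovsky. Time-distributed optimization for real-time model predictive control: Stability, robustness, and constraint satisfaction. *Automatica*, 117, 2020.

[NA20] S. Na and M. Anitescu. Superconvergence of online optimization for model predictive control. arXiv:2001.03707, 2020.

[NE04] G. N. Nair and R. J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control Optim.*, 43(2), 2004.

[NY83] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[OP27] W. Ou and A. Paudice. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959, 2027.

[PT17] B. Polyak and A. Tremba. Solving underdetermined nonlinear equations by Newton-like method. arXiv:1703.07810, 2017.

[Rob76] S. M. Robinson. Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems. *SIAM J. Numer. Anal.*, 13(4), 1976.

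[SMR99] P. O. M. Scokaert, D. Q. Mayne, and J. B. Rawlings. Suboptimal model predictive control (feasibility implies stability). *IEEE Trans. Automat. Contr.*, 44(3), 1999.

[Vav93] S. A. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 3(1), 1993.

[XG00] L.-L. Xie and L. Guo. How much uncertainty can be dealt with by feedback? *IEEE Trans. Automat. Contr.*, 45(12), 2000.

[ZTD21] A. Zanelli, Q. Tran-Dinh, and M. Diehl. A Lyapunov function for the combined system-optimizer dynamics in inexact model predictive control. *Automatica*, 134, 2021.

## Appendix: Proof of Theorem 5.1

The function descends along a narrow valley that follows a hidden path. The valley is surrounded by wells of all scales, which keep the curvature bounded. The position of each well depends on a key, which is chosen only after the procedure has named its points.

The notation is local to this appendix. Put $p=28+\lceil\log_2W\rceil$, and write points as $w=(\tau,y)\in\mathbb R\times\mathbb R^{3p}$, where $y$ consists of three blocks in $\mathbb R^p$. The scales are
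$$T_i=T^{(4/3)^i},\qquad i\ge-1,$$
so that $T_{i-1}=T_i^{3/4}$ and $\sqrt{T_{i+1}}=T_{i-1}^{8/9}$. Here $T$ is a sufficiently large absolute constant, and comparisons between different powers of $T_i$ are understood in this sense. The letter $C$ denotes absolute constants.

### Step 1: The hidden path

A *well* is a pair $\nu=(i,j)$ with *level* $i\ge0$ and $j\in\mathbb Z$. Put $t_\nu=jT_i$, and let $P_\nu y$ be block number $j\bmod3$ of $y$. For $j\ge1$ the well has a *key* $\pi_\nu\in\mathbb R^p$ with $|\pi_\nu|\le T_i^{0.8}$, and a *move interval* $I_\nu=(t_\nu-T_i^{0.99},t_\nu)$.

The path $\gamma_i:\mathbb R\to\mathbb R^{3p}$ vanishes for $\tau\le0$ and changes only on the move intervals of level $i$. On $I_\nu$, the block $P_\nu\gamma_i$ moves on a straight line from its previous value to $\pi_\nu$, following a fixed smooth monotone step function rescaled to $I_\nu$. Each block of $\gamma_i$ thus has norm at most $T_i^{0.8}$, and
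$$|\gamma_i'|\le CT_i^{-0.19},\qquad|\gamma_i''|\le CT_i^{-1.18}.$$
The sum $\gamma=\sum_{i\ge0}\gamma_i$ is locally finite and satisfies $|\gamma'|\le\frac12$ and $|\gamma''|\le1/T$. We write $\Gamma(\tau)=(\tau,\gamma(\tau))$.

For a well $\nu$ of level $i$ we have
$$|P_\nu(\gamma(\tau)-\gamma(t_\nu))|\le T_{i-1}\qquad\text{for }\ t_\nu-T_{i-1}\le\tau\le t_\nu+\tfrac52T_i.\tag{8}$$
For $\tau\le t_\nu$ this follows from $|\gamma'|\le\frac12$. For $\tau\ge t_\nu$, the block $P_\nu\gamma_i$ is constant. The lower levels contribute at most $4T_{i-1}^{0.8}$, and the higher levels at most $CT_iT_{i+1}^{-0.19}\le CT_i^{0.747}$. The sum is below $T_{i-1}=T_i^{0.75}$.

The same estimates give, for $t_\nu>0$,
$$|P_\nu\gamma(t_\nu)-\pi_\nu-\kappa_\nu|\le T_{i-1},\qquad\kappa_\nu:=P_\nu\sum_{m>i}\gamma_m(\inf I_\nu).\tag{9}$$
The vector $\kappa_\nu$ depends only on keys whose move intervals start before $I_\nu$.

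### Step 2: Valley and wells

For a well $\nu$ of level $i$, let $K_\nu=\{w:|y-\gamma(t_\nu)|\le\tau-t_\nu\}$ and
$$h_\nu(w)=\operatorname{dist}(w,K_\nu)^2+(\tau-t_\nu-2T_i)_+^2+\big(|P_\nu(y-\gamma(t_\nu))|-5T_{i-1}\big)_+^2.$$
The wells and the valley are described by the functions
$$e_\nu(w)=T_i+4(\tau-t_\nu)+h_\nu(w),\qquad e_*(w)=1+\tfrac18|y-\gamma(\tau)|^2.$$
We have
$$e_\nu\ge\tfrac12T_i+\tfrac12h_\nu+4(\tau-t_\nu)_+,\qquad|w-\Gamma(t_\nu)|\le3T_i+4\sqrt{h_\nu}.\tag{10}$$
The first inequality follows from $h_\nu\ge(t_\nu-\tau)_+^2$. For the second, the projection of $w$ onto $K_\nu$ lies within $\sqrt{h_\nu}$ of $w$. Its first coordinate is therefore at most $t_\nu+2T_i+2\sqrt{h_\nu}$, so it lies within $\sqrt2\,(2T_i+2\sqrt{h_\nu})$ of $\Gamma(t_\nu)$.

By (10), on a bounded set only finitely many $e_\nu$ fall below any given bound. Let $e_{\min}$ be the pointwise minimum of $e_*$ and all $e_\nu$. We call one of these functions *active* at $w$ if its value there is at most $2e_{\min}(w)$. A function that is inactive at $w$ stays inactive on a neighborhood, and one neighborhood serves for all of them.

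The *zone* of $\nu$ is
$$Z_\nu=\big\{w:|w-\Gamma(t_\nu)|\le4T_i,\ |P_\nu(y-\gamma(t_\nu))|\le7T_{i-1}\big\}.$$
For each $s\in\mathbb R$, exactly one well $\nu$ of level $i$ has $s-t_\nu\in[\frac12T_i,\frac32T_i)$. We say that it *covers* $s$. For this well,
$$|w-\Gamma(s)|\le4T_{i-1}\quad\Longrightarrow\quad h_\nu(w)=0,\quad e_\nu(w)\le9T_i,\quad w\in Z_\nu.\tag{11}$$
Indeed, $|y-\gamma(t_\nu)|\le4T_{i-1}+\frac12(s-t_\nu)\le\tau-t_\nu\le2T_i$, and the third term of $h_\nu$ vanishes by (8).

The *parent* of $\nu$ is the well $\mu$ of level $i+1$ that covers $t_\nu$. By (11), $Z_\nu\subset Z_\mu$ for every choice of keys.

**Lemma A.1 (Localization)**

a) If a well $\nu$ of level $i$ is active at $w$, then $T_i/4\le e_{\min}(w)\le9T_{i+1}$ and $\sqrt{h_\nu(w)}\le T_{i-1}$, and the unit ball around $w$ lies in $Z_\nu$.

b) If $e_*$ is active at $w$, then $|y-\gamma(\tau)|\le12\sqrt T$, and the unit ball around $w$ lies in the zone of the level $0$ well that covers $\tau$.

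c) At most $19$ functions are active at any point.

**Proof:** a) Let $m\ge i+1$ be minimal with $|w-\Gamma(t_\nu)|\le4T_{m-1}$. By (11), $e_{\min}\le9T_m$, and so $h_\nu\le36T_m$ by (10). If $m\ge i+2$, then minimality and (10) give
$$4T_{m-2}<3T_{m-2}+24T_{m-2}^{8/9},$$
which is false. Hence $m=i+1$ and $\sqrt{h_\nu}\le6T_{i-1}^{8/9}\le T_{i-1}$. The remaining claims follow from (10) and the definition of $h_\nu$.

b) Let $m\ge0$ be minimal with $|y-\gamma(\tau)|\le4T_{m-1}$. Then $e_*\le18T_m$, so $|y-\gamma(\tau)|\le12\sqrt{T_m}$. For $m\ge1$ this would give $4T_{m-2}<12T_{m-2}^{8/9}$. Hence $m=0$, and (11) applies because $12\sqrt T+1\le4T_{-1}$.

c) The bounds on $e_{\min}$ in a) allow at most two levels. Each contributes at most nine wells, since $|\tau-t_\nu|\le4T_i$. ∎

### Step 3: A smooth minimum with bounded curvature

Define $E(w)$ by
$$\sum_e\Big(2-\frac{e(w)}{E(w)}\Big)_+^3=1,\tag{12}$$
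where $e$ runs over $e_*$ and all $e_\nu$, and put
$$g(w)=E(w)-\tau.$$
The left side of (12) vanishes for $E\le e_{\min}/2$, increases strictly afterwards, and is at least $1$ at $E=e_{\min}$. So $E$ is well-defined, $e_{\min}/2<E\le e_{\min}$, and only active functions contribute.

Near any point we can thus write $E=M(e_1,\dots,e_k)$ in terms of the $k\le19$ functions active at that point. By the implicit function theorem, $M$ is twice continuously differentiable. It is nondecreasing in each argument and positively homogeneous of degree one. Euler's identity gives $\sum_le_l\,\partial_lM=E$, and $\partial_lM=0$ unless $e_l<2E$. Therefore
$$\partial_lM\ge0,\qquad\sum_l\partial_lM\ge\tfrac12.\tag{13}$$

Locally the arguments of $M$ are within a factor $3$ of each other. By homogeneity and compactness, the first derivatives of $M$ are bounded by $C$, and the second derivatives by $C/e_{\min}$.

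Each $e_l$ satisfies $|\nabla e_l|^2\le Ce_l$ and has a locally $C$-Lipschitz gradient. For wells this holds because $h_\nu$ is a sum of three squared distances to convex sets. For $e_*$ it follows from Lemma A.1b and the bounds on $\gamma'$ and $\gamma''$. By the chain rule, $\nabla g$ is locally Lipschitz with an absolute constant $C_1$, and hence globally $C_1$-Lipschitz.

### Step 4: The gradient is nowhere small

**Lemma A.2 (Uniform Slope)** For every choice of keys, $|\nabla g|\ge1/\sqrt5$ everywhere.

**Proof:** If only $e_*$ is active at $w$, then $g=e_*-\tau$ near $w$. Its derivative along $(1,\gamma'(\tau))$ is $-1$, and the claim follows.

Otherwise $e_*\ge e_{\min}\ge T/4$, so $|y-\gamma(\tau)|\ge11$. Put
$$\mathbf n=\frac{y-\gamma(\tau)}{|y-\gamma(\tau)|},\qquad X=(1,2\mathbf n).$$
We show that every active function has derivative at least $4$ along $X$. By (13) this gives $\partial_Xg\ge1$, and $|X|=\sqrt5$.

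For the valley,
$$\partial_Xe_*=\tfrac14|y-\gamma(\tau)|\,\big(2-\mathbf n^T\gamma'(\tau)\big)\ge4.$$

For an active well $\nu$ it suffices to show that the three terms of $h_\nu$ have nonnegative derivatives along $X$. This is clear for the second term. Put $\xi=y-\gamma(t_\nu)$ and $s=\tau-t_\nu$.

The gradient of the third term vanishes unless $|P_\nu\xi|>5T_{i-1}$. In that case it points in the direction of $P_\nu\xi$ within its block. By Lemma A.1a, $\tau$ lies in the range of (8). So $P_\nu(y-\gamma(\tau))$ differs from $P_\nu\xi$ by at most $T_{i-1}$, and the two vectors have a positive inner product.

For the first term there are three cases.

- If $|\xi|\le s$, then $w\in K_\nu$ and the gradient vanishes.
- If $|\xi|\le-s$, then $|y-\gamma(\tau)|\le\frac32|s|$. This gives $e_\nu-2e_*\ge T-2-4|s|+\frac7{16}s^2>0$, which is impossible for an active well.
- If $|\xi|>|s|$, the gradient is a positive multiple of $(-1,\xi/|\xi|)$. The vector $y-\gamma(\tau)$ differs from $\xi$ by at most $|s|/2<|\xi|/2$. Hence $\mathbf n^T\xi/|\xi|\ge\frac12$, and the derivative along $X$ is nonnegative. ∎

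### Step 5: Choice of the keys

Let $I$ be the union of all move intervals. At most $2\sigma/T_i$ intervals of level $i$ meet $[0,\sigma]$. So $I\cap[0,\sigma]$ has measure at most $2\sigma\sum_iT_i^{-0.01}\le\sigma/2$.

Let $\sigma_n$ be the least $\sigma\ge0$ for which $[0,\sigma]\setminus I$ has measure $2nT$. Then
$$\sigma_0=0,\qquad\sigma_{n-1}+2T\le\sigma_n\le4nT,\qquad\sigma_n\notin I.$$
In round $n$, after the points have been named, we fix the keys of the wells with $\sigma_{n-1}<t_\nu\le\sigma_n$, in the order in which their move intervals start. Since $\sigma_n\notin I$, every move interval that starts before $\sigma_n$ also ends by $\sigma_n$. Thus $\kappa_\nu$ is known when $\pi_\nu$ is chosen, and after round $n$ the path $\gamma$ is determined on $(-\infty,\sigma_n]$.

**Lemma A.3 (Hiding the Zones)** The keys can be chosen so that, if $\pi_\nu$ is fixed in round $n$, then $Z_\nu$ contains no point named in rounds $1,\dots,n$, whatever the later keys are.

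**Proof:** We use induction on the order in which keys are fixed. Let $\nu$ have level $i$ and parent $\mu$. If $t_\mu>0$, the key of $\mu$ was fixed earlier, in some round $n'\le n$. Otherwise put $n'=0$. The points of rounds $1,\dots,n'$ lie outside $Z_\mu$, and hence outside $Z_\nu$.

Since $\sigma_{n'}\ge t_\mu>\sigma_{n-1}-\frac32T_{i+1}$, we have $n-n'\le T_{i+1}$. So at most $WT_{i+1}$ points remain to be avoided.

By (9), a point $(\tau,y)$ can lie in $Z_\nu$ only if $\pi_\nu$ is within $8T_{i-1}$ of $P_\nu y-\kappa_\nu$. The keys excluded in this way fill a fraction of the ball of radius $T_i^{0.8}$ that is at most
$$WT_i^{4/3}\big(8T_i^{-1/20}\big)^p\le W\,2^{-p}\,T_i^{4/3-p/21}<1.$$
We choose any other key. ∎

In round $n$ we reveal values on the whole unit ball around each named point. We compute them from (12) using only the wells with $t_\nu\le\sigma_{n-1}$, together with $e_*$ where $\tau\le\sigma_n$. All these functions are already determined. Continuing for all rounds fixes all keys, and thereby $g$.

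These answers agree with $g$. To see this, let $w=(\tau,y)$ lie in one of the unit balls of round $n$. By Lemmas A.1a and A.3, no well with $t_\nu>\sigma_{n-1}$ is active at $w$. If $e_*$ is active, then by Lemmas A.1b and A.3 the level $0$ well covering $\tau$ has $t_\nu\le\sigma_{n-1}$, and hence $\tau\le\sigma_{n-1}+\frac32T\le\sigma_n$. So only inactive functions were omitted. As the procedure is deterministic, it names the same points when it is run on $g$.

It remains to bound $g(w)\ge e_{\min}/2-\tau$. If the minimum is attained by $e_*$, then $g(w)\ge-\tau\ge-\sigma_n$. If it is attained by a well $\nu$, then (10) gives $g(w)\ge2(\tau-t_\nu)_+-\tau\ge-t_\nu\ge-\sigma_n$. In both cases
$$g\ge-4Tn\quad\text{on the unit balls of round }n.\tag{14}$$

### Step 6: Smoothing and scaling

Let $\tilde g$ be the convolution of $g$ with a fixed smooth probability density supported in the ball of radius $\min\{\frac12,\frac1{10C_1}\}$. Then
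$$\|\nabla^2\tilde g\|\le C_1,\qquad|\nabla\tilde g|\ge\frac1{\sqrt5}-\frac1{10}\ge\frac13.$$
On the unit ball around the origin, $g=1-\tau+|y|^2/8$ for every choice of keys. So $\tilde g(0)$ is a known number, and it is at most $3$. Put
$$G(u)=9C_1\Big(\tilde g\Big(\frac u{3C_1}\Big)-\tilde g(0)\Big).$$
Then $G(0)=0$, $|\nabla G|\ge1$ and $\|\nabla^2G\|\le1$.

The germ of $G$ at $u$ is determined by $g$ on the unit ball around $u/(3C_1)$. A procedure for $G$ is therefore a procedure of the kind treated in Step 5. By (14), every point that it names in round $n$ satisfies $G\ge-C_0n$ with $C_0=9C_1(4T+3)$. ∎
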